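\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algorithmic,graphicx,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eapp}{\epsilon_{\rm app}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Globally Optimal Actor-Critic Learning from a Single Trajectory\\ with a Linear State-Value Critic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Actor-critic methods with a linear critic are known to find stationary points from a single trajectory. Existing guarantees of global optimality require more, such as coverage of the state space, structured transitions, or a simulator. We show that, for a fixed number $A$ of actions, none of these is statistically necessary. Suppose that the actor class $\Pi$ contains one deterministic policy, for instance an optimal one, whose state-value function is linear in $d$ features with weights of norm at most $U$. We give an online actor-critic method that comes within $\epsilon$ of the average reward of this policy after $\widetilde{\mathcal O}\big(d^A(\log|\Pi|+d)(U/\epsilon)^{2A+1}\big)$ steps of one trajectory, on any state space and with no mixing or exploration condition. The exponent must grow linearly with $A$, and the statement fails for general randomized policies. It also fails for action-value critics: with only two actions and a linear $Q^*$, every algorithm needs $2^{\Omega(\sqrt d)}$ samples, even with a simulator. Our results concern sample complexity; the method is not computationally efficient.
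\end{abstract}

\section{Introduction}
An actor-critic (AC) method \cite{konda} works with two models. The actor is a class of policies, and the critic is a class of value functions whose temporal difference (TD) errors guide the choice of policy. Chen and Zhao \cite{chen2023} studied the basic form of this architecture: a general state space, finitely many actions, a linear state-value critic, the time-average reward, and one Markovian trajectory. They proved that, when the critic is exact, single-timescale AC reduces the squared policy gradient norm to $\epsilon$ with $\widetilde{\mathcal O}(\epsilon^{-2})$ samples.

A stationary point can be a very poor policy. One would like to know whether the architecture can deliver a good one. \emph{If the actor can represent an optimal policy, and the linear critic can represent its value, do polynomially many steps of one trajectory suffice to act nearly optimally?}

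Global guarantees for AC avoid this question by adding assumptions. Some require that the policies met during learning already visit the states that matter \cite{agarwal2021,kumar2024}. Others require low-rank transitions \cite{lin2026,huang2026}. The closest answer comes from planning. The TensorPlan algorithm of Weisz et al.\ \cite{tensorplan} needs only a linear state-value function, and its query complexity is polynomial for a fixed number of actions. However, it estimates the expected TD errors of \emph{all} actions at the \emph{same} state, by resetting a simulator to that state many times. On a continuous state space, an online learner may never see a state twice.

In this paper we answer the question affirmatively for every fixed number of actions. We also show that the choice of a state-value critic is essential. If the linear object is the optimal action-value function, the problem is exponentially hard already with two actions. Table~\ref{tab} compares these results with earlier ones.

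\begin{table}[t]
\caption{Comparison with related results on linear value functions. The last column suppresses some parameters.}
\label{tab}
\centering
\resizebox{\textwidth}{!}{
\begin{tabular}{|c|c|c|c|c|}
\hline
Reference & Linear object & Sampling & Goal & Sample complexity\\ \hline
\cite{chen2023} & $V^\pi$ for all $\pi\in\Pi$ & one ergodic trajectory & stationary & $\widetilde{\mathcal O}(\epsilon^{-2})$\\ \hline
\cite{du2021} & both $Q^*$ and $V^*$ & episodes & global & polynomial\\ \hline
\cite{weisz2023} & $Q^\pi$ for all policies & episodes & global & polynomial\\ \hline
\cite{tensorplan} & $V^*$ & simulator & global & polynomial for fixed $A$\\ \hline
\textbf{This paper} & $V^*$, with $\pi^*\in\Pi$ & one trajectory & global & polynomial for fixed $A$\\ \hline\hline
\cite{weisz2022} & $Q^*$ & simulator & global & $2^{\Omega(d^{1/4})}$, with $A$ of order $d^{1/4}$\\ \hline
\textbf{This paper} & $Q^*$, with $\pi^*\in\Pi$ & simulator & global & $2^{\Omega(\sqrt d)}$, with $A=2$\\ \hline
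\end{tabular}}
\end{table}

\subsection{Main Contributions}
$\bullet$ We prove that a linear state-value critic for a single deterministic policy in the actor class suffices to compete with that policy online (Theorem~\ref{thm:main} and Corollary~\ref{cor:sample}). The method uses one stepsize and processes each transition once. It tolerates approximation error and also applies to episodic problems. To our knowledge, no polynomial bound was known under this hypothesis without a simulator, even for two actions.

$\bullet$ We show that the two restrictions in this result are necessary (Theorem~\ref{thm:lowerV}). The dependence on $d$ must be $d^{\Omega(A)}$ when the other parameters are polynomial in $d$. Competing with a class of randomized policies can take $2^{\Omega(d)}$ steps with three actions. Both bounds hold in uniformly ergodic problems where every policy in the class has an exact linear critic.

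$\bullet$ We prove an exponential lower bound for a linear $Q^*$ with two actions, for both the average-reward and the finite-horizon criteria (Theorem~\ref{thm:lowerQ}). Weisz, Szepesv\'ari and Gy\"orgy \cite{weisz2022} proved hardness for a growing number of actions, and tractability for a fixed number of actions with deterministic transitions. As far as we know, the case of stochastic transitions and a fixed number of actions had remained open.

\subsection{Related Work}
\textbf{Actor-critic methods.} Rates of convergence to stationary points were obtained for two-timescale AC in \cite{wu2020} and for single-timescale AC in \cite{chen2021,olshevsky,chen2023}. Global rates for single-loop methods in finite Markov decision processes (MDPs) appear in \cite{kumar2024,kumar2026,hamza2026}. Optimistic AC methods handle linear and low-rank MDPs \cite{lin2026,huang2026}. These works analyze practical or oracle-efficient updates. We ask instead what any method can achieve with the same two models.

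\textbf{Linear value functions.} Searching over pairs of a policy and a value function goes back at least to \cite{jiang2017}, where the Bellman rank is assumed to be small. Polynomial online bounds are also known under Bellman completeness \cite{zanette2020,golowich2024}, when both $Q^*$ and $V^*$ are linear \cite{du2021}, and when every policy has a linear action-value function \cite{weisz2023}. The benefit of resets is studied in \cite{tensorplan,mhammedi2024}. The lower bounds of \cite{weisz2021,wang2021} for a linear $Q^*$ use exponentially many actions, and that of \cite{weisz2022} uses polynomially many. With few actions, a linear $Q^*$ and $V^*$ do not rule out computational hardness \cite{kane2022}.

\textbf{Techniques.} We take from \cite{tensorplan} the observation that a product of $A$ linear forms lies in a space of dimension $d^{\mathcal O(A)}$. We apply it to different forms, which can be computed without knowing the transitions. Our update combines exponential weights over policies \cite{auer2002}, an inverse-covariance estimator as in adversarial linear bandits \cite{dani2007}, and the optimistic tilt of feel-good Thompson sampling \cite{zhang2022}. Hiding a word in the MDP and letting values depend linearly or quadratically on the agreement with it follows \cite{weisz2022}. The new ingredients are the action rule of Algorithm~\ref{alg} and the random stopping offers in the proof of Theorem~\ref{thm:lowerQ}.

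\textbf{Notation.} Vectors and matrices are bold, $\|\cdot\|$ is the Euclidean norm, $[N]=\{1,\dots,N\}$, and $x_+=\max\{x,0\}$. The symbol $\widetilde{\mathcal O}$ hides logarithmic factors and factors that depend only on $A$.

\section{Preliminaries}
\subsection{Markov decision process}
An MDP has a measurable state space $\mathcal S$, a set $\mathcal A$ of $A<\infty$ actions, a transition kernel $\mathcal P$, and mean rewards $r(s,a)$. At time $t$ the learner sees $s_t$, chooses $a_t$, and observes a reward $r_t$ with mean $r(s_t,a_t)$ and a state $s_{t+1}\sim\mathcal P(\cdot|s_t,a_t)$. The time-average reward of a stationary policy $\pi$ is
\[
J(\pi)=\lim_{T\to\infty}\frac1T\,\E_\pi\sum_{t=0}^{T-1}r_t .
\]
We use this notation only when the limit exists and is independent of $s_0$. The optimal average reward is $J^*$. A \emph{simulator} returns a reward and a next state for any requested pair $(s,a)$. Our algorithm does not use one.

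\subsection{Linear critics}
Let $\bm\phi:\mathcal S\to\R^d$ be a known feature map. As in \cite{chen2023}, a critic consists of a reward estimate $\eta$ and a weight vector $\bm\omega$. Its expected TD error is
\[
\Delta_{\eta,\bm\omega}(s,a)=r(s,a)-\eta+\E_{s'\sim\mathcal P(\cdot|s,a)}[\bm\phi(s')^\top\bm\omega]-\bm\phi(s)^\top\bm\omega .
\]
The critic is \emph{exact for $\pi$} if $\sum_a\pi(a|s)\Delta_{\eta,\bm\omega}(s,a)=0$ for all $s$. Summing this identity along a trajectory gives $J(\pi)=\eta$. In this case $\bm\phi^\top\bm\omega$ is a differential value function of $\pi$, and $\Delta_{\eta,\bm\omega}$ is its advantage function.

We call a triple $(\pi,\eta,\bm\omega)$ a \emph{candidate} and define its approximation error by
\begin{equation}\label{eq:eapp}
\eapp(\pi,\eta,\bm\omega)=\sup_{s}\sum_a\pi(a|s)\,|\Delta_{\eta,\bm\omega}(s,a)| .
\end{equation}
If the critic is exact for $\pi$, this error vanishes in two important cases: when $\pi$ is deterministic, and when $\pi$ satisfies the optimality equation $\max_a\Delta_{\eta,\bm\omega}(s,a)=0$. In the second case $\eta=J^*$. In general, the long-run average reward of $\pi$ is within $\eapp$ of $\eta$. Unlike the error in \cite{chen2023}, the quantity \eqref{eq:eapp} involves only one policy, but it is uniform over states and has the absolute value inside the sum.

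\subsection{The population actor-critic algorithm}
Algorithm~\ref{alg} maintains a distribution $\mu_j$ over $N$ candidates $(\pi_i,\eta_i,\bm\omega_i)$. Given a bound $U$ on the weights, it represents the $i$th critic by
\[
\bm w_i=\tfrac1{\sqrt3}\,(1,\ \eta_i,\ \bm\omega_i/U)\in\R^{d+2}.
\]
The TD error is a linear function of this vector.

\begin{algorithm}[ht]
\caption{Population Actor-Critic}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input} candidates $(\pi_i,\eta_i,\bm\omega_i)_{i\in[N]}$, block length $n$, stepsize $\alpha$. Let $\mu_0$ be uniform on $[N]$.
\FOR{$j=0,1,\dots,T/n-1$}
\STATE Draw a target $i_j\sim\mu_j$, and set $X_j(i)=C_j(i)=0$ for all $i$
\FOR{$t=jn,\dots,(j+1)n-1$}
\STATE $\bm M_t(a)=\bm I+\alpha^{-1}\sum_i\mu_j(i)\pi_i(a|s_t)\bm w_i\bm w_i^\top$ for all $a\in\mathcal A$
\STATE Take the first action $a_t$ minimizing $\bm w_{i_j}^\top\bm M_t(a)^{-1}\bm w_{i_j}$, and observe $r_t,s_{t+1}$
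\STATE $\bm z_t=\bm M_t(a_t)^{-1}\bm w_{i_j}$
\FOR{$i\in[N]$}
\STATE $\delta_t(i)=r_t-\eta_i+(\bm\phi(s_{t+1})-\bm\phi(s_t))^\top\bm\omega_i$
\STATE $c_t(i)=\pi_i(a_t|s_t)\ip{\bm z_t}{\bm w_i}$ and $C_j(i)\leftarrow C_j(i)+|c_t(i)|$
\STATE $X_j(i)\leftarrow X_j(i)+\frac1{5U}\big(\alpha\eta_i+\mathbf 1\{C_j(i)\le\frac12\}\,c_t(i)\delta_t(i)\big)$
\ENDFOR
\ENDFOR
\STATE $\mu_{j+1}(i)=\mu_j(i)e^{X_j(i)}/Z_j$, where $Z_j=\sum_i\mu_j(i)e^{X_j(i)}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The algorithm samples a critic, but it need not follow the actor paired with that critic. Line 6 selects the action whose supporters in the population come closest to \emph{spanning} the target critic. The TD error of the target is then approximately a known linear combination of the TD errors of these supporters. Each supporter claims that its own expected TD error at this action is zero, so one transition tests all the relevant claims.

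\section{Main Results}
\subsection{Assumptions}
\begin{assumption}[Boundedness]\label{ass:b}
We have $|r_t|\le1$ and $\|\bm\phi(s)\|\le1$. Every candidate satisfies $|\eta|\le1$ and $\|\bm\omega\|\le U$, where $U\ge1$ is known.
\end{assumption}
This is the only assumption of the main theorem. The next one is used solely to convert collected reward into a guarantee on a stationary output policy.

\begin{assumption}[Mixing]\label{ass:m}
There is a $\tau$ such that $\big|\E_\pi\sum_{t<n}r_t-nJ(\pi)\big|\le\tau$ for every deterministic stationary policy $\pi$, initial state, and $n$.
\end{assumption}
If these policies mix in total variation at rate $C\rho^t$, one can take $\tau=2C/(1-\rho)$. Our lower bounds use MDPs with \emph{restart rate $p$}, meaning that $s_0\sim\nu$ and
\begin{equation}\label{eq:restart}
\mathcal P(\cdot|s,a)=p\,\nu+(1-p)\,\mathcal P_0(\cdot|s,a)
\end{equation}
for some distribution $\nu$ and kernel $\mathcal P_0$. In such an MDP every policy mixes at rate $(1-p)^t$.

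\subsection{Finite-Time Analysis}
Let $D=\binom{d+1+A}{A}\le(d+2)^A$.

\begin{theorem}[Global guarantee]\label{thm:main}
Suppose Assumption~\ref{ass:b} holds. Let $n\ge1$, let $T$ be a multiple of $n$, and run Algorithm~\ref{alg} with $\alpha=1/(ADn^{2A})$. Then, for every MDP, initial distribution and $i\in[N]$,
\[
\frac1T\sum_{t=0}^{T-1}\E r_t\ \ge\ \eta_i-\frac{30U}{n}-\frac1\alpha\left(\frac{5U\log N}{T}+\frac{\eapp(\pi_i,\eta_i,\bm\omega_i)}{n}\right).
\]
\end{theorem}

Pairing each policy of a class with each critic in a net gives the following bound.

\begin{corollary}[Sample complexity]\label{cor:sample}
Let $\Pi$ be a finite policy class and $\epsilon\in(0,1)$. Put $n=\lceil150U/\epsilon\rceil$ and $\alpha=1/(ADn^{2A})$. There are a population, depending only on $\Pi,d,A,U,\epsilon$, and a threshold
\[
T_0=\widetilde{\mathcal O}\big(d^A(\log|\Pi|+d)(U/\epsilon)^{2A+1}\big)
\]
with the following property. Under Assumption~\ref{ass:b}, for every candidate $(\pi,\eta,\bm\omega)$ with $\pi\in\Pi$ and $\eapp\le30U\alpha$, and every multiple $T\ge T_0$ of $n$,
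\[
\frac1T\sum_{t<T}\E r_t\ge\eta-\epsilon .
\]
Moreover:
\begin{enumerate}
\item[(a)] The same holds for a class $\{\pi_{\bm\theta}:\bm\theta\in\R^{d'},\ \|\bm\theta\|\le R\}$ in which $\pi_{\bm\theta}(a|s)$ is $L_\pi$-Lipschitz in $\bm\theta$, with $\log|\Pi|$ replaced by $\widetilde{\mathcal O}(d')$.
\item[(b)] If Assumption~\ref{ass:m} holds with $\tau\le U$, the stationary policy $\hat\pi$ used in a uniformly chosen block satisfies $\E J(\hat\pi)\ge\eta-2\epsilon$.
\item[(c)] Consider an episodic MDP of horizon $H$ whose state includes the stage. If a deterministic $\pi\in\Pi$ has value function $\bm\phi^\top\bm\omega$ with $\|\bm\omega\|\le U$, then $\widetilde{\mathcal O}\big(d^A(\log|\Pi|+d)(UH/\epsilon)^{2A+1}\big)$ online steps suffice for the mean return per episode to be at least that of $\pi$ minus $\epsilon$.
\end{enumerate}
\end{corollary}

In particular, suppose that $\bm\phi^\top\bm\omega$ solves the optimality equation and that $\Pi$ contains a policy attaining the maximum in it. Then the average reward is at least $J^*-\epsilon$. Nothing is assumed about the other policies in $\Pi$. For two actions the bound is $\widetilde{\mathcal O}(d^2(\log|\Pi|+d)U^5\epsilon^{-5})$. For an inexact critic, the attainable accuracy is of order $U\sqrt d\,(\eapp/U)^{1/(2A)}$.

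Some dependence on the actor class is unavoidable online. If states are drawn uniformly from a huge set and one unknown action pays $1$ in each state, then $V^*$ is constant, yet nothing can be learned before states repeat. The next theorem addresses the other restrictions.

\begin{theorem}[Number of actions and randomized actors]\label{thm:lowerV}
Let $k\ge2$ and $l\ge1$ be integers, $q=2^l$, and $p=1/(k(kl+1))$.
\begin{enumerate}
\item[(a)] There are features of dimension $d=kq$, a class $\Pi$ of $q^k$ deterministic policies, and a family of MDPs with $A=k+1$ actions and restart rate $p$, such that the following holds. In each member, every $\pi\in\Pi$ has an exact critic satisfying Assumption~\ref{ass:b} with $U=\sqrt q$, and $\max_{\pi\in\Pi}J(\pi)\ge p/2$. For every algorithm and $T\le pq^k/4$, some member has $\frac1T\sum_{t<T}\E r_t\le p/4$.
\item[(b)] For $l=1$, the same holds with three actions and a class of randomized policies.
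\end{enumerate}
\end{theorem}

In part (a), $q^k=(d/(A-1))^{A-1}$. Hence, for each fixed $A\ge3$, the worst-case sample complexity over problems with $U/\epsilon\le d$ and $\log|\Pi|\le d$ is $d^{\Theta(A)}$ as $d\to\infty$. In part (b), $q^k=2^{d/2}$. Thus the absolute value in \eqref{eq:eapp} cannot be moved outside the sum.

We now replace the state-value critic by an action-value critic. Say that \emph{$Q^*$ is linear} in features $\bm\psi(s,a)$ if some $Q=\bm\psi^\top\bm\omega$ solves
\[
Q(s,a)=r(s,a)-J^*+\E_{s'\sim\mathcal P(\cdot|s,a)}\max_{a'}Q(s',a').
\]

\begin{theorem}[Action-value critics]\label{thm:lowerQ}
Let $m\ge11$ be an integer, $d=(48m)^2+1$, and $p=1/(54m-3)$.
\begin{enumerate}
\item[(a)] There is a family of $2^{12m}$ MDPs with two actions, rewards in $[-1,1]$, a common kernel with restart rate $p$, and common features $\bm\psi(s,a)\in\R^d$ of norm at most $1$. In each member $Q^*$ is linear with $\|\bm\omega\|=\sqrt2$, and $J^*\ge p/256$. If an algorithm makes $T<2^{m-10}$ simulator queries and outputs a stationary policy $\hat\pi$, then $\E J(\hat\pi)\le J^*/2$ in some member. Likewise, every online algorithm has $\frac1T\sum_{t<T}\E r_t\le J^*/2$ in some member.
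\item[(b)] For every $H\ge1+m/p$, there is a family of two-action MDPs of horizon $H$ whose optimal action-value functions are linear, with the same dimension and norm bounds. Any algorithm that plays an episode, and whose steps and simulator queries number fewer than $2^{m-10}$ in total, is suboptimal by at least $1/512$ in expectation in some member.
\end{enumerate}
\end{theorem}

Part (b) is a lower bound of $2^{\Omega(\min\{\sqrt d,\sqrt H\})}$. The optimal policies of the family form a known class with $\log|\Pi|=\mathcal O(\sqrt d)$, so adding an actor does not help. With two actions, an actor class and a linear $V^*$ therefore give polynomial sample complexity, while an actor class and a linear $Q^*$ do not.

\subsection{Proof Sketch}
The difficulty in Theorem~\ref{thm:main} is that the states visited in a block depend on the target. A wrong target may lead to states that no other candidate would visit, and refuting candidates one at a time would take exponentially long. We need a property of the target that holds at all states simultaneously.

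\textbf{Step 1: Action selection analysis.} At a given state, the actors divide the population into $A$ groups. Suppose the target critic is far from the span of every group. For each group there is then a linear form that is small on the group and large at the target. The product of these forms is a polynomial of degree $A$ that is small on the whole population and large at the target. Since such polynomials form a space of dimension $D$, only a small fraction of targets can be singled out in this way, regardless of the state.

\textbf{Step 2: Critic error analysis.} By Step 1, the population average of $c_t(i)\delta_t(i)$ is close to $\alpha\delta_t(i_j)$. The value terms in $\delta_t(i_j)$ telescope over the block. Its term $-\eta_{i_j}$ cancels the average of the tilts $\eta_i$ in expectation. Consequently, the total weight of the population grows no faster than the collected reward allows.

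\textbf{Step 3: Reward estimation analysis.} For an accurate candidate $i$, the terms $c_t(i)\delta_t(i)$ have conditional mean close to zero, whichever states are visited. Its log-weight therefore grows at the rate set by $\eta_i$.

\textbf{Step 4: Comparison of the weights.} One weight cannot exceed the total weight. Steps 2 and 3 then bound the collected reward from below by $\eta_i$, up to the stated errors.

For Theorem~\ref{thm:lowerQ}, the learner edits a word by accepting or rejecting random proposals, and occasionally receives an offer to stop for a fixed payment. Its value is the squared agreement with a hidden word. We choose the distribution of offers so that the expected gain from having a choice is the same for all words far from the hidden one. The Bellman equation then holds at these words with a constant reward, which reveals nothing.

\section{Conclusion and Discussion}
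For a fixed number of actions, an actor class and a linear state-value critic contain enough information to reach global optimality from one trajectory. The corresponding statement for a linear action-value critic is false with two actions.

These results do not give a global guarantee for the gradient updates of \cite{chen2023}. Algorithm~\ref{alg} stores a weight for every candidate, so its cost is exponential in $d$. The hardness result of \cite{kane2022} indicates that polynomial running time needs further assumptions. We also do not know whether the dependence on $\epsilon$ can be improved to $\epsilon^{-2}$ while keeping a factor $(dU)^{\mathcal O(A)}$. Finally, Theorem~\ref{thm:lowerV} shows that any extension to continuous actions must use additional structure.

\appendix
\section{Notation}
Let $\mathcal B_j=\{jn,\dots,(j+1)n-1\}$ be the $j$th block. From now on, $X_j(i)$ and $C_j(i)$ denote the values at the end of the block. For $t\in\mathcal B_j$ put
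\[
\tilde c_t(i)=c_t(i)\,\mathbf 1\Big\{\sum_{t'=jn}^{t}|c_{t'}(i)|\le\tfrac12\Big\},\qquad
e_t=\big(\bm w_{i_j}^\top\bm M_t(a_t)^{-1}\bm w_{i_j}\big)^{1/2},
\]
and
\[
\bm y_t=\frac{\sqrt3}{5U}\big(r_t,\ -1,\ U(\bm\phi(s_{t+1})-\bm\phi(s_t))\big).
\]
Assumption~\ref{ass:b} gives $0<\|\bm w_i\|\le1$ and $\|\bm y_t\|^2\le3(2+4U^2)/(25U^2)\le1$. By construction,
\begin{equation}\label{eq:X}
\ip{\bm y_t}{\bm w_i}=\frac{\delta_t(i)}{5U},\qquad
X_j(i)=\frac{\alpha n\eta_i}{5U}+\sum_{t\in\mathcal B_j}\tilde c_t(i)\ip{\bm y_t}{\bm w_i}.
\end{equation}
Let $\mathcal F_t$ contain the history up to and including $a_t$, together with the targets drawn so far. Both $\tilde c_t(i)$ and $e_t$ are $\mathcal F_t$-measurable. For a function $f$ on $[N]$, write $\mu[f]=\sum_i\mu(i)f(i)$.

\section{Preliminary Lemmas}
The first lemma is the standard trace identity for leverage scores, applied to polynomials.

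\begin{lemma}\label{lem:lev}
Let $\mu$ be a distribution with full support on $[N]$. There is a function $\kappa:[N]\to[0,\infty)$ with $\mu[\kappa]\le D$ such that, for every homogeneous polynomial $P$ of degree $A$ on $\R^{d+2}$ and every $i$,
\[
P(\bm w_i)^2\le\kappa(i)\sum_{i'}\mu(i')P(\bm w_{i'})^2 .
\]
\end{lemma}
\begin{proof}
The functions $i\mapsto P(\bm w_i)$ form a subspace of $L^2(\mu)$ of dimension $D'\le D$. Take an orthonormal basis $f_1,\dots,f_{D'}$ and set $\kappa=\sum_hf_h^2$. Then $\mu[\kappa]=D'$. The inequality follows by expanding in this basis and applying Cauchy--Schwarz.
\end{proof}

\begin{lemma}\label{lem:restart}
Consider a kernel of the form \eqref{eq:restart}, and put $\gamma=1-p$. Let $V$ be bounded, $Q=r+\gamma\mathcal P_0V$, and $\eta=p\int V\,d\nu$. Then $Q=r-\eta+\mathcal PV$. If $V(s)=\sum_a\pi(a|s)Q(s,a)$ for all $s$, then $J(\pi)=\eta$. If $V(s)=\max_aQ(s,a)$ for all $s$, then $J^*=\eta$.
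\end{lemma}
\begin{proof}
The first claim is the identity $\mathcal PV=\eta+\gamma\mathcal P_0V$. Under any policy it gives
\[
\E\sum_{t<T}(r_t-\eta)=\E[V(s_0)-V(s_T)]+\E\sum_{t<T}\big(Q(s_t,a_t)-V(s_t)\big).
\]
Dividing by $T$ and letting $T\to\infty$ proves the other claims.
\end{proof}

\section{Proof of Main Theorem}
\subsection{Step 1: Action selection analysis}
\begin{lemma}\label{lem:e}
For every $t$ we have $\E e_t^{2A}\le n^{-2A}$. Consequently $\E e_t\le1/n$ and $\E e_t^2\le1/n^2$.
\end{lemma}
\begin{proof}
Let $t\in\mathcal B_j$ and $\bm w=\bm w_{i_j}$. For each action define
\[
e(a)=\big(\bm w^\top\bm M_t(a)^{-1}\bm w\big)^{1/2}>0,\qquad \bm x_a=\bm M_t(a)^{-1}\bm w/e(a).
\]
Then $\ip{\bm x_a}{\bm w}=e(a)\ge e_t$, and
\[
1=\bm x_a^\top\bm M_t(a)\bm x_a=\|\bm x_a\|^2+\frac1\alpha\sum_i\mu_j(i)\pi_i(a|s_t)\ip{\bm x_a}{\bm w_i}^2 .
\]
Let $P(\bm v)=\prod_a\ip{\bm x_a}{\bm v}$. Each factor of $P(\bm w_i)$ has absolute value at most $1$, so
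\[
P(\bm w_i)^2\le\min_a\ip{\bm x_a}{\bm w_i}^2\le\sum_a\pi_i(a|s_t)\ip{\bm x_a}{\bm w_i}^2 .
\]
Averaging over $i$ gives $\sum_i\mu_j(i)P(\bm w_i)^2\le A\alpha$. Let $\kappa_j$ be the function that Lemma~\ref{lem:lev} associates with $\mu_j$. Then
\[
e_t^{2A}\le P(\bm w_{i_j})^2\le A\alpha\,\kappa_j(i_j).
\]
The right-hand side does not involve $s_t$. Conditionally on the history before the target is drawn, $\kappa_j$ is fixed and $i_j\sim\mu_j$. Hence $\E e_t^{2A}\le A\alpha D=n^{-2A}$. Jensen's inequality gives the remaining claims.
\end{proof}

\subsection{Step 2: Critic error analysis}
\begin{lemma}\label{lem:Z}
For every block $j$,
\[
\E\log Z_j\le\frac{\alpha}{5U}\Big(\sum_{t\in\mathcal B_j}\E r_t+30U\Big).
\]
\end{lemma}
\begin{proof}
All sums over $t$ in this proof range over $\mathcal B_j$. Since $\bm M_t(a_t)\bm z_t=\bm w_{i_j}$,
\begin{equation}\label{eq:span}
\sum_i\mu_j(i)c_t(i)\bm w_i=\alpha(\bm M_t(a_t)-\bm I)\bm z_t=\alpha(\bm w_{i_j}-\bm z_t).
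\end{equation}
Also $e_t^2=\|\bm z_t\|^2+\alpha^{-1}\sum_i\mu_j(i)\pi_i(a_t|s_t)\ip{\bm z_t}{\bm w_i}^2$. As $\pi_i(a_t|s_t)\le1$, this implies
\begin{equation}\label{eq:zc}
\|\bm z_t\|\le e_t,\qquad\mu_j[c_t^2]\le\alpha e_t^2,\qquad\mu_j[C_j^2]\le n\sum_t\mu_j[c_t^2]\le\alpha n\sum_te_t^2 .
\end{equation}
The truncation satisfies
\[
\sum_t|\tilde c_t(i)|\le\min\{\tfrac12,C_j(i)\},\qquad
\sum_t|c_t(i)-\tilde c_t(i)|\le C_j(i)\mathbf 1\{C_j(i)>\tfrac12\}\le2C_j(i)^2 .
\]
Note that $\alpha n\le\alpha n^2\le1$. The first truncation bound and \eqref{eq:X} give $|X_j(i)|\le\frac15+\frac12<1$ and
\[
\mu_j[X_j^2]\le\frac{2\alpha^2n^2}{25}+2\mu_j[C_j^2]\le\frac{2\alpha}{25}+2\mu_j[C_j^2].
\]
Write $\bar\eta_j=\sum_i\mu_j(i)\eta_i$. The second truncation bound, \eqref{eq:X} and \eqref{eq:span} give
\[
\mu_j[X_j]\le\frac{\alpha n\bar\eta_j}{5U}+\alpha\sum_t\ip{\bm y_t}{\bm w_{i_j}-\bm z_t}+2\mu_j[C_j^2].
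\]
Because $e^x\le1+x+x^2$ for $|x|\le1$, we have $\log Z_j\le\mu_j[X_j]+\mu_j[X_j^2]$. Combining the last two displays with \eqref{eq:zc} yields
\[
\frac{\log Z_j}{\alpha}\le\frac1{5U}\Big(n\bar\eta_j+\sum_t\delta_t(i_j)\Big)+\sum_te_t+4n\sum_te_t^2+\frac2{25}.
\]
The target is fixed during the block, so its value terms telescope:
\[
\sum_t\delta_t(i_j)\le\sum_tr_t-n\eta_{i_j}+2U .
\]
Finally, $\E\eta_{i_j}=\E\bar\eta_j$. Taking expectations and using Lemma~\ref{lem:e}, we obtain
\[
\frac{\E\log Z_j}{\alpha}\le\frac1{5U}\sum_t\E r_t+\frac25+1+4+\frac2{25}\le\frac1{5U}\sum_t\E r_t+6 .\qedhere
\]
\end{proof}

\subsection{Step 3: Reward estimation analysis}
\begin{lemma}\label{lem:comp}
For every $i\in[N]$ and every block $j$,
\[
\E X_j(i)\ge\frac1{5U}\big(\alpha n\eta_i-\eapp(\pi_i,\eta_i,\bm\omega_i)\big).
\]
\end{lemma}
\begin{proof}
We have $\E[\delta_t(i)\mid\mathcal F_t]=\Delta_{\eta_i,\bm\omega_i}(s_t,a_t)$. By \eqref{eq:zc}, $|\tilde c_t(i)|\le\pi_i(a_t|s_t)\,e_t$. Therefore
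\[
\big|\E[\tilde c_t(i)\delta_t(i)]\big|\le\E\big[e_t\,\pi_i(a_t|s_t)\,|\Delta_{\eta_i,\bm\omega_i}(s_t,a_t)|\big]\le\frac{\eapp(\pi_i,\eta_i,\bm\omega_i)}{n},
\]
where the last step uses Lemma~\ref{lem:e}. Sum over the $n$ steps of the block in \eqref{eq:X}.
\end{proof}

\subsection{Step 4: Comparison of the weights}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Unrolling the update gives
\[
0\ge\log\mu_{T/n}(i)=-\log N+\sum_jX_j(i)-\sum_j\log Z_j .
\]
Take expectations, apply Lemmas~\ref{lem:Z} and~\ref{lem:comp} to the $T/n$ blocks, and multiply by $5U/(\alpha T)$. The result is
\[
0\ge-\frac{5U\log N}{\alpha T}+\eta_i-\frac{\eapp(\pi_i,\eta_i,\bm\omega_i)}{\alpha n}-\frac1T\sum_{t<T}\E r_t-\frac{30U}{n}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sample}]
Let $\xi=\alpha\epsilon/15$. Choose $\xi$-nets inside $[-1,1]$ and inside the ball of radius $U$, and take the product of these nets with $\Pi$ as the population. It can be chosen so that
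\[
\log N\le\log|\Pi|+(d+1)\log(3U/\xi).
\]
Rounding a critic to the nets changes $\eta$ by at most $\xi$ and $\eapp$ by at most $3\xi$. Set $T_0=25U\log N/(\alpha\epsilon)$, which has the stated order. For $T\ge T_0$, Theorem~\ref{thm:main} bounds the shortfall from $\eta$ by
\[
\xi+\frac{30U}{n}+\frac{5U\log N}{\alpha T}+\frac{30U\alpha}{\alpha n}+\frac{3\xi}{\alpha n}.
\]
Each term is at most $\epsilon/5$. This remains true with $4\xi$ in place of $3\xi$.

(a) Since $|\Delta_{\eta,\bm\omega}|\le4U$, rounding $\bm\theta$ to a net of radius $\xi/(4UAL_\pi)$ increases $\eapp$ by at most a further $\xi$. Such a net needs at most $(1+8UAL_\pi R/\xi)^{d'}$ points.

(b) Given $\mu_j$ and $i_j$, Line 6 defines a deterministic stationary policy $\hat\pi_j$, which is followed throughout block $j$. Hence $\sum_{t\in\mathcal B_j}\E r_t\le n\E J(\hat\pi_j)+\tau$. Average over $j$ and use $\tau/n\le\epsilon$.

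(c) Join the episodes into one trajectory. Let $h(s)\in\{0,\dots,H-1\}$ be the stage, and let $v$ be the expected return of $\pi$, so that $|v|\le\min\{H,U\}$. Put $\eta=v/H$ and $V(s)=\bm\phi(s)^\top\bm\omega+\eta h(s)$. Then
\[
V(s)=r(s,\pi(s))-\eta+\E V(s').
\]
Before the last stage this is the Bellman equation of $\pi$. At the last stage it follows from $\E V(s')=v=H\eta$. The function $V$ has features $(\bm\phi,h/H)/\sqrt2$ and weights $\sqrt2(\bm\omega,v)$, of norm at most $2U$. Since $\pi$ is deterministic, $\eapp=0$. Apply the first part with accuracy $\epsilon/H$, taking $T$ to be a multiple of $H$ as well.
\end{proof}

\section{Lower Bound Analysis}
Both constructions have the form \eqref{eq:restart}, with $\gamma=1-p$. Each has a state $\bot$ that pays zero and is absorbing under $\mathcal P_0$. Features and values at $\bot$ are zero.

\subsection{Proof of Theorem~\ref{thm:lowerV}}
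\textbf{Step 1: The MDPs.} Let $L=kl$. Bernoulli's inequality gives $\gamma^{L+1}\ge1-1/k\ge1/2$. The states are $\bot$ and the binary strings $b$ of length $|b|\le L$. The distribution $\nu$ is concentrated on the empty string. The actions are $0,\dots,k$, and $\mathcal P_0$ is as follows.
\begin{itemize}
\item If $|b|<L$, action $0$ appends $0$ and every other action appends $1$.
\item If $|b|=L$, action $a<k$ leads to the empty string with probability $a/(k\gamma^{L+1})\le1$, and otherwise to $\bot$. Action $k$ leads to $\bot$.
\end{itemize}
For $u\in\{0,1\}^L$, the MDP $\mathcal M_u$ pays $1$ for action $k$ at state $u$ and pays zero everywhere else.

\textbf{Step 2: The policies and their critics.} Divide the $L$ positions into $k$ consecutive groups of size $l$. Let $g(b,u)$ be the number of groups in which no bit of $b$ differs from the corresponding bit of $u$. Positions beyond $|b|$ count as agreeing. When $|b|<L$, the policy $\pi_u$ appends $u_{|b|+1}$, using action $0$ or $k-1$. When $|b|=L$, it plays action $g(b,u)$. At $\bot$ it plays $0$. Let $\Pi=\{\pi_u\}$, and define
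\[
V_u(b)=\gamma^{L-|b|}g(b,u)/k .
\]
In $\mathcal M_u$, this function satisfies $V_u=r+\gamma\mathcal P_0V_u$ under $\pi_u$. Indeed, appending the correct bit does not change $g$. If $|b|=L$ and $g<k$, the right-hand side is $\gamma\cdot\frac{g}{k\gamma^{L+1}}\cdot\gamma^L=g/k$. If $|b|=L$ and $g=k$, then $b=u$ and the reward is $1$. Lemma~\ref{lem:restart} gives $J(\pi_u)=p\gamma^L\ge p/2$.

Index the features by $(h,x)\in[k]\times\{0,1\}^l$. Set $\phi_{h,x}(b)=\gamma^{L-|b|}/\sqrt{kq}$ if $x$ agrees with the bits that $b$ has in group $h$, and zero otherwise. Then $\|\bm\phi\|\le1$. Let $\bm\omega_u$ equal $\sqrt{q/k}$ at the $k$ coordinates given by the groups of $u$, and zero elsewhere. We have $V_u=\bm\phi^\top\bm\omega_u$ and $\|\bm\omega_u\|=\sqrt q$, so $\pi_u$ has an exact critic. For $v\ne u$, the policy $\pi_v$ does not play $k$ at $u$. It earns zero in every state of $\mathcal M_u$, so the zero critic is exact for it.

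\textbf{Step 3: Indistinguishability.} Run the algorithm with all rewards set to zero. In $T$ steps it plays action $k$ at no more than $T$ strings of length $L$. Some $u$ is therefore tried with probability at most $T/q^k$. Couple this run with a run in $\mathcal M_u$, so that they agree until $u$ is tried. The expected average reward in $\mathcal M_u$ is at most $T/q^k\le p/4$. This proves (a).

For (b), retain only the actions $0$, $k-1$ and $k$. At a string of length $L$ with $g<k$, let $\pi_u$ play $k-1$ with probability $g/(k-1)$, and $0$ otherwise. The transition probabilities of actions $a<k$ are affine in $a$. Each policy thus has the same kernel and rewards as before, and Steps 2 and 3 apply unchanged.\qed

\subsection{Proof of Theorem~\ref{thm:lowerQ}}
\textbf{Step 1: The distribution of offers.} Let $k=3m$, so that $p=1/(18k-3)$. Define $o_1,\dots,o_m$ by
\begin{equation}\label{eq:offers}
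\sum_{x=g+1}^{m}o_x=\frac{2k-1}{2g+1}-3,\qquad g=0,\dots,m-1 .
\end{equation}
The right-hand side decreases in $g$ and equals $2/(2m-1)$ at $g=m-1$. Hence all $o_x$ are positive, and their sum is $2k-4$. For integers $0\le g\le k$ put
\[
F(g)=(k-g)(2g+1)+\sum_{x=1}^mo_x(x^2-g^2)_+-g^2 .
\]
For $g<m$, equation \eqref{eq:offers} gives
\[
F(g+1)-F(g)=(2k-4g-3)-\big(2k-1-3(2g+1)\big)-(2g+1)=0 .
\]
For $g\ge m$ the sum vanishes, and $F(g+1)-F(g)=2k-6g-4<0$. Since $F(m)=3m^2+2m\le k^2$ and $F(k)=-k^2$, we conclude that
\begin{equation}\label{eq:F}
F(g)=F(0)\ \text{ for }g\le m,\qquad|F(g)|\le k^2\ \text{ for all }g .
\end{equation}

\textbf{Step 2: The MDPs.} A \emph{word} is an element of $[16]^k$. Let $g(b,u)$ be the number of positions where the words $b$ and $u$ agree. Besides $\bot$, there are two kinds of states, each with two actions.
\begin{itemize}
\item At a \emph{proposal} $(b,\ell,\sigma)$, with $\ell\in[k]$ and $\sigma\in[16]$, the learner continues either with $b$ or with the word obtained by setting $b_\ell=\sigma$.
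\item At an \emph{offer} $(b,x)$, with $x\in[m]$, the learner either continues with $b$ or stops.
\end{itemize}
Stopping pays $x^2/k^2$ and leads to $\bot$ under $\mathcal P_0$. After continuing with a word $b$, the kernel $\mathcal P_0$ gives probability $p/\gamma$ to each proposal $(b,\ell,\sigma)$ and probability $po_x/\gamma$ to each offer $(b,x)$. These probabilities sum to one because $16k+2k-4=\gamma/p$. Let $\nu$ be uniform over all proposals.

The family is indexed by the $16^k=2^{12m}$ words $u$. In $\mathcal M_u$, continuing with $b$ pays
\[
-pF(g(b,u))/k^2\in[-p,p].
\]
In the reference MDP $\mathcal M_0$, continuing always pays $-pF(0)/k^2$. Write $r^u$ and $r^0$ for the reward functions.

\textbf{Step 3: $Q^*$ is linear.} Let $Q_u(s,a)=g(b,u)^2/k^2$ if $a$ continues with $b$, and $Q_u(s,a)=x^2/k^2$ if $a$ stops at an offer $x$. Put $V_u=\max_aQ_u$. Suppose that $a$ continues with $b$, and write $g=g(b,u)$. Exactly $k-g$ of the proposals for $b$ allow the agreement to rise, and they raise it by one. Therefore
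\[
k^2\gamma\,\mathcal P_0V_u(s,a)=p\Big((18k-4)g^2+(k-g)(2g+1)+\sum_xo_x(x^2-g^2)_+\Big)=g^2+pF(g).
\]
Thus $Q_u=r^u+\gamma\mathcal P_0V_u$ for continuing actions. The same equation is immediate for stopping actions and at $\bot$. By Lemma~\ref{lem:restart}, $Q_u$ solves the average-reward optimality equation, and $J^*=p\int V_u\,d\nu$. A uniform word has expected agreement $k/16$, so Jensen's inequality gives
\begin{equation}\label{eq:value}
\int V_u\,d\nu\ge1/256 .
\end{equation}
Let $\bm v_b\in\R^{16k}$ be the one-hot encoding of $b$ divided by $\sqrt k$. It is a unit vector, and $\ip{\bm v_b}{\bm v_u}=g(b,u)/k$. Assign the feature $(\bm v_b\otimes\bm v_b,0)$ to continuing with $b$, and the feature $(\bm0,x^2/k^2)$ to stopping at $x$. Then $Q_u=\bm\psi^\top\bm\omega_u$ with $\bm\omega_u=(\bm v_u\otimes\bm v_u,1)$. The dimension and norms are as claimed.

\textbf{Step 4: No policy profits in the reference MDP.} Let $f=x^2/k^2$ at an offer $(b,x)$, and $f=0$ at all other states. For a continuing action,
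\[
r^0+\gamma\mathcal P_0f=\frac p{k^2}\Big(-F(0)+\sum_xo_xx^2\Big)=-\frac pk\le f .
\]
For a stopping action and at $\bot$, we have $r^0+\gamma\mathcal P_0f=f$. Moreover $f\ge0$, and $\mathcal Pf=\gamma\mathcal P_0f$ because $f$ vanishes on the support of $\nu$. Telescoping shows that, for any history-dependent choice of actions,
\begin{equation}\label{eq:null}
\E\sum_{t<T}r^0(s_t,a_t)\le0 .
\end{equation}

\textbf{Step 5: Indistinguishability.} Call $(s,a)$ \emph{informative for $u$} if it continues with a word $b$ satisfying $g(b,u)>m$. By \eqref{eq:F}, $r^u=r^0$ at all other pairs, and $|r^u-r^0|\le2p$ everywhere. Draw $u$ uniformly. A fixed pair is informative with probability at most
\[
\binom{3m}{m}16^{-m}\le2^{-m}.
\]
Couple the runs of the algorithm in $\mathcal M_u$ and $\mathcal M_0$ so that they agree until an informative pair is sampled. The run in $\mathcal M_0$ is independent of $u$. Hence an informative pair occurs among $T$ samples with probability at most $T2^{-m}$.

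For an online algorithm, \eqref{eq:null} now bounds the expected average reward by $2pT2^{-m}\le p/512$.

Next consider an algorithm that outputs a policy. A stationary policy has the same stationary state-action distribution in all these MDPs. By \eqref{eq:null}, its average reward in $\mathcal M_u$ is at most $2p$ times the stationary mass of the informative pairs. For the policy output in $\mathcal M_0$, this mass has expectation at most $2^{-m}$. The two outputs differ with probability at most $T2^{-m}$, so
\[
\E J(\hat\pi)\le2p(T+1)2^{-m}\le p/512 .
\]
Each bound holds on average over $u$, and hence for some $u$. Together with \eqref{eq:value}, this proves (a).

\textbf{Step 6: Finite horizon.} Use the initial distribution $\nu$, the kernel $\mathcal P_0$, and stages $h=0,\dots,H-1$. At stage $h<H-1$ the reward is $\gamma^hr^u(s,a)$. At the last stage it is Bernoulli with mean $\gamma^{H-1}Q_u(s,a)$, which is at most $e^{-m}\le2^{-m}$. Backward induction with Step 3 shows that the optimal action-value function at stage $h$ is $\gamma^hQ_u$. It is linear in the features $\gamma^h\bm\psi$, and the optimal return is at least $1/256$ by \eqref{eq:value}.

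The reference MDP pays $\gamma^hr^0$ before the last stage and zero at the last stage. The inequality $r^0+\gamma\mathcal P_0f\le f$ shows that every way of playing an episode has nonpositive expected return under these rewards. Let $T<2^{m-10}$ bound the total number of steps and queries. Coupling as in Step 5, the probability of sampling an informative pair before the last stage, or a nonzero reward at the last stage, is at most $T2^{-m}$. Along any episode, the rewards before the last stage exceed the reference rewards by at most $\sum_h2p\gamma^h\le2$. The expected return, averaged over $u$, is therefore at most
\[
2T2^{-m}+2^{-m}\le1/512 .
\]
This proves (b).\qed

\end{document}
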